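# Simplifying the Analysis of Co-Training Style Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-training, two classifiers are learned from a labeled sample, and each is then retrained with extra examples labeled by the other. Wang and Zhou bounded the error of a retrained classifier in terms of its difference from the classifier that supplied the labels. We prove their theorem in a few lines, using only the inequality $1-p\le e^{-p}$ and one union bound. The proof removes the factorial side condition of the theorem and makes the failure probability exponentially smaller. We also show that the theorem becomes false if either of two conventions implicit in its original statement is dropped.

## 1 Introduction

Labels are often the expensive part of a data set, and semi-supervised learning tries to make up for a shortage of them with unlabeled instances. *Co-training*, due to Blum and Mitchell [2], does this by having two classifiers produce training examples for one another. Originally the classifiers came from two views of the data. Later variants, such as that of Goldman and Zhou [5], run two learning algorithms on a single view.

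Wang and Zhou [7] gave a PAC bound for this process that makes no reference to views. Their argument compares the empirical risk of each bad classifier with that of the ground truth. The ground truth disagrees with some of the new labels, so this is a comparison of two random counts. They estimate its probability by a single binomial term, bound that term by monotonicity, and replace it by a Poisson approximation whose error is not estimated. A side condition involving a factorial then controls the result. Li et al. [6] state a version for several rounds, with the same comparison and the same side condition. A later article of Wang and Zhou [8] treats the comparison by two applications of Hoeffding's inequality. It allows two hypothesis spaces, but reaches a different bound, with a labeled sample size quadratic rather than linear in the inverse error.

Here we show that the comparison can be avoided. The classifier that supplies the new labels fits the enlarged sample perfectly, so every empirical risk minimizer does too. The counting argument behind the Occam's razor bound of Blumer et al. [3] then applies. That argument is classical. The fact that labeling by a member of the class yields a realizable sample is also familiar, for instance from Beimel et al. [1]. Our contribution is to run the argument in two stages whose exponents cancel. This handles the dependence of the new labels on the old sample at no cost. We know of no earlier proof of the theorem along these lines.

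Section 2 fixes the notation and Section 3 contains the proof. Section 4 examines the conventions of the model, and Section 5 concludes.

## 2 Preliminaries

We work in the setting of [7]. Let $\mathcal D$ be a distribution on $\mathcal X$, and let $\mathcal H$ be a finite set of classifiers $\mathcal X\to\{-1,+1\}$ containing the ground truth $h^*$. The labeled data $\mathcal L$ consist of $l$ instances labeled by $h^*$, and $\mathcal U$ is a pool of unlabeled instances. All instances are drawn independently from $\mathcal D$. The *difference* between two classifiers is

$$d(h,h')=\Pr_{x\sim\mathcal D}[h(x)\ne h'(x)],$$

so $d(h,h^*)$ is the generalization error of $h$. We fix a confidence parameter $0<\delta<1$.

A classifier is *consistent* with a sample if it makes no mistake on it. *Minimizing the empirical risk* means returning a member of $\mathcal H$ with the fewest mistakes. Ties may be broken in any way, and differently by different learners. If a learner uses random coins independent of the data, we condition on them throughout.

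## 3 Main Results

The theorem concerns the first round of co-training. The two learners play symmetric roles, so we describe one direction.

**Co-Training Process:** *Classifiers $h_1^0$ and $h_2^0$ are obtained by minimizing the empirical risk on $\mathcal L$. Next, $u\ge1$ instances are taken at random from $\mathcal U$ and labeled by $h_1^0$. Together with $\mathcal L$ they form the sample $\sigma_2$. Finally, $h_2^1$ is obtained by minimizing the empirical risk on $\sigma_2$.*

This description spells out two conventions that are implicit in [7].

- The initial classifiers minimize the empirical risk, and hence are consistent with $\mathcal L$. In [7], their accuracy is identified with the sample size condition for consistent learners.
- The new instances are selected at random, and hence are independent draws from $\mathcal D$, independent of $\mathcal L$. Eqs. 3 and 4 of [7] treat them as draws from $\mathcal D$.

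Wang and Zhou state both conventions explicitly in [8, Algorithm 1 and Theorem 1]. Section 4 shows that their theorem is false if either is omitted.

Theorem 1 of [7] is the following statement, with $\delta$ as the bound on the probability and with the additional hypothesis

$$lb_0\le e\sqrt[M]{M!}-M. \tag{1}$$

**Theorem 1.** *Let $0<a_0,b_0<0.5$ and $l\ge\max\{\frac1{a_0}\ln\frac{|\mathcal H|}{\delta},\frac1{b_0}\ln\frac{|\mathcal H|}{\delta}\}$. Then the Co-Training Process satisfies*

$$\Pr[d(h_2^1,h^*)\ge b_1]\le\delta e^{-M}\le\delta, \tag{2}$$

*where $M=ua_0$ and $b_1=\max\{\frac{lb_0+ua_0-u\,d(h_1^0,h_2^1)}{l},0\}$.*

*Proof.* Put $T=lb_0+M$, and call $h\in\mathcal H$ *bad* if

$$l\,d(h,h^*)+u\,d(h,h_1^0)\ge T.$$

If $d(h_2^1,h^*)\ge b_1$, then $h_2^1$ is bad. Also, $h_1^0\in\mathcal H$ is consistent with $\sigma_2$, so the minimizer $h_2^1$ is consistent with $\sigma_2$.

Fix $h\in\mathcal H$ and let $p=d(h,h^*)$. Then $h$ is consistent with $\mathcal L$ with probability $(1-p)^l\le e^{-lp}$. Now condition on $\mathcal L$, which determines $h_1^0$ and whether $h$ is bad. If $h$ is bad, it is consistent with the $u$ new examples with conditional probability

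$$(1-d(h,h_1^0))^u\le e^{-u\,d(h,h_1^0)}\le e^{lp-T}.$$

Hence $h$ is both bad and consistent with $\sigma_2$ with probability at most $e^{-lp}e^{lp-T}=e^{-T}$. Summing over $h$ gives $|\mathcal H|e^{-lb_0}e^{-M}\le\delta e^{-M}$. □

This proves the theorem of Wang and Zhou, and nothing below is needed for it.

Removing Eq. 1 widens the range of the theorem considerably. By Stirling's formula,

$$e\sqrt[M]{M!}-M=\tfrac12\ln(2\pi M)+o(1)\qquad(M\to\infty). \tag{3}$$

Since $lb_0\ge\ln(|\mathcal H|/\delta)$, Eq. 1 forces $M$ to be at least of order $(|\mathcal H|/\delta)^2$. Theorem 1 holds for every $u$.

The second paragraph of the proof is valid for any constant $T$. Taking $T=\ln(|\mathcal H|/\delta)$ shows that, for all $l$ and $u$, with probability at least $1-\delta$,

$$l\,d(h_2^1,h^*)+u\,d(h_1^0,h_2^1)<\ln\frac{|\mathcal H|}{\delta}. \tag{4}$$

If $u\ge\frac1\epsilon\ln\frac{|\mathcal H|}{\delta}$, then Eq. 4 and the triangle inequality give

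$$|d(h_1^0,h^*)-d(h_2^1,h^*)|\le d(h_1^0,h_2^1)<\epsilon.$$

This is Theorem 2 of [7], with an explicit sample size in place of the assumption $u\gg l$.

If Eq. 1 is retained, the same two-stage argument also tolerates an initial classifier that does not fit $\mathcal L$.

**Theorem 2.** *In the setting of Theorem 1, let $h_1^0\in\mathcal H$ instead be produced from $\mathcal L$ by any rule that makes at most $M/4$ mistakes on $\mathcal L$. If $M$ is a positive integer satisfying Eq. 1, then*

$$\Pr[d(h_2^1,h^*)\ge b_1]\le\delta.$$

*Proof.* We use exponential moments, as in Chernoff [4]. Keep $T$ and the meaning of "bad". Eq. 1 and $M!\le M^M$ give $T\le eM$. Let $K(h)$ be the number of mistakes of $h$ on $\sigma_2$, so that $K(h_2^1)\le K(h_1^0)\le M/4$.

Put $c=1-e^{-2}$. A binomial variable $Z$ with parameters $n,q$ satisfies $\mathbb E e^{-2Z}=(1-cq)^n\le e^{-cnq}$. Fix $h$ and let $p=d(h,h^*)$. Apply this bound first to the mistakes of $h$ on the new examples, conditionally on $\mathcal L$, and then to its mistakes on $\mathcal L$. We obtain

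$$\mathbb E\big[e^{-2K(h)}\mathbf 1\{h\text{ is bad}\}\big]\le e^{-c(T-lp)}e^{-clp}=e^{-cT}.$$

By Markov's inequality and $T/e^2\le M/2$,

$$\Pr[h\text{ is bad and }K(h)\le M/4]\le e^{M/2+T/e^2-T}\le e^{M-T}=e^{-lb_0}\le\delta/|\mathcal H|.$$

Summing over $h$ finishes the proof. □

In particular, when $l\le M/4$, the original statement holds however $h_1^0\in\mathcal H$ is trained on $\mathcal L$.

## 4 Study of the Conventions

We now check that the two conventions of Section 3 are required by the theorem itself, and not just by our proof. Each example below drops one convention, satisfies every numerical hypothesis of [7] including Eq. 1, and violates the conclusion.

### 4.1 Configurations

Let $\mathcal D$ be uniform on $[0,1]$, let $h^*\equiv+1$, and let $\delta=0.1$. For a measurable set $A$, write $h_A$ for the classifier that equals $-1$ exactly on $A$. The classifier $h_2^0$ does not enter the conclusion, and we take it to be $h^*$.

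### 4.2 Result without Initial Risk Minimization

Suppose we assume only that $h_1^0\in\mathcal H$ has error below $a_0$. Let $l=u=n$ be a large multiple of 4, and let $A,B,C$ be disjoint intervals of lengths $3/n$, $1/8$, $1/8$. Take

$$\mathcal H=\{h^*,h_{B\cup C},h_{A\cup B}\},\qquad h_1^0=h_{B\cup C},\qquad a_0=\tfrac14+\tfrac1n,\qquad b_0=\tfrac4n.$$

The error of $h_1^0$ is $1/4<a_0$. For large $n$ we have $la_0\ge lb_0=4>\ln30$, and Eq. 1 holds by Eq. 3, since $M=n/4+1$. If $h_2^1=h_{A\cup B}$, then

$$d(h_2^1,h^*)=d(h_1^0,h_2^1)=\tfrac18+\tfrac3n>\tfrac18+\tfrac2n=b_1.$$

For an interval $I$, let $N_I$ and $N'_I$ count the instances in $I$ among $\mathcal L$ and among the new examples, respectively. In the order listed, the three classifiers make

$$N'_B+N'_C,\qquad N_B+N_C,\qquad N_A+N'_A+N_B+N'_C$$

mistakes on $\sigma_2$. So $h_{A\cup B}$ is the unique minimizer when both $N'_B-N_B$ and $N_C-N'_C$ exceed $N_A+N'_A$.

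The vector $(N'_B-N_B,\,N_C-N'_C)$ is a sum of $n$ independent copies of a centered vector with variances $7/32$ and covariance $1/32$. After division by $\sqrt n$, it converges in distribution to a centered Gaussian vector with correlation $1/7$. Meanwhile $(N_A+N'_A)/\sqrt n\to0$ in probability, because $N_A+N'_A$ has mean 6. Therefore

$$\liminf_{n\to\infty}\Pr[d(h_2^1,h^*)>b_1]\ge\tfrac14+\tfrac1{2\pi}\arcsin\tfrac17>\delta.$$

Thus no argument that uses only the generalization error of $h_1^0$ can establish the theorem.

### 4.3 Result without Random Selection

Now let the learners minimize the empirical risk, but allow any selection rule. For large $l$, take disjoint intervals $A_1,\dots,A_{99}$ of length $4/l$, and let

$$\mathcal H=\{h^*,h_{A_1},\dots,h_{A_{99}}\},\qquad a_0=b_0=7/l,\qquad u=ml.$$

Then $la_0=lb_0=7>\ln1000$. By Eq. 3 we can fix an integer $m\ge7$ for which $M=7m$ satisfies Eq. 1.

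From a pool of $2u$ instances, select $u$ that lie outside all the intervals. This is possible with probability tending to 1 as $l\to\infty$, since the expected number of pool instances inside the intervals is the constant $792m$. Every member of $\mathcal H$ consistent with $\mathcal L$ is then consistent with $\sigma_2$.

Let $h_1^0$ be the consistent $h_{A_i}$ of smallest index, and $h_2^1$ the one of largest index, with $h^*$ returned if there is none. If $\mathcal L$ misses at least two intervals, then $d(h_1^0,h_2^1)=8/l$, and so

$$b_1=\max\{(7-m)/l,\,0\}=0<d(h_2^1,h^*).$$

Any $k$ given intervals are all missed with probability $(1-4k/l)^l\to e^{-4k}$. By inclusion–exclusion, the number of missed intervals converges in distribution to a binomial variable with parameters $99$ and $q=e^{-4}$. Hence

$$\liminf_{l\to\infty}\Pr[d(h_2^1,h^*)>b_1]\ge1-(1-q)^{99}-99q(1-q)^{98}>0.5>\delta.$$

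## 5 Conclusion

The co-training bound of Wang and Zhou follows from one union bound, once the retrained classifier is compared with the classifier that supplied its labels. The binomial estimate, the Poisson approximation and the factorial condition are all unnecessary, and the same calculation yields their second theorem.

The calculation also indicates how the bound should be read. We have $b_1<b_0$ exactly when $d(h_1^0,h_2^1)>a_0$. By Eq. 4, this event has probability at most $\delta$ once $M\ge\ln(|\mathcal H|/\delta)$. So when both learners minimize the empirical risk over one hypothesis space, the bound is valid but seldom certifies an improvement. Models with two different hypothesis spaces, such as that of [8], are a separate question that we do not address.
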